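# The Nelder–Mead Method in High Dimensions: Asymptotically Sharp Rates and the Threshold for Almost Sure Convergence in Random Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gugat (2026) studied a random model of the Nelder–Mead method in $\mathbb R^n$ in which the replaced vertex is chosen uniformly. For the standard coefficients and without shrinks, he proved that the vertices converge almost surely if the ratio of the frequencies of contractions and expansions exceeds $4$. We determine the almost sure exponential rate of the diameter in this model as $n\to\infty$, uniformly in the frequencies. Suppose that the step coefficient $\alpha$ is bounded and that $|\alpha|$ and $1+\alpha$ have a positive lower bound, and let $\varepsilon$ be the probability that a step is not a reflection. Then the rate is
$$\frac{\mathrm E|\alpha|^{q}-1}{qn}+O\Big(\frac{\varepsilon\log\log n}{n\log n}\Big),\qquad q=\frac{2\log n}{\log n+\log^+(n\varepsilon)}.$$
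For the standard coefficients and $\varepsilon=n^{-t+o(1)}$, $0\le t\le1$, the critical ratio between convergence and divergence is therefore asymptotically $2^{2/(2-t)}$. In particular it is $2$ for fixed frequencies. We also give an explicit criterion that improves on the ratio $4$ in each dimension. For Galántai's shrink-free insertion model, we show that the almost sure rate is asymptotic to $-1/(3n)$, and we find two terms of the expansion of the spectral gap of the second-moment operator.

**Keywords:** Nelder–Mead simplex method; almost sure convergence; high dimensions; Lyapunov exponent; fractional moments

**MSC:** 65K10; 90C56; 60F15; 60B20

## 1 Introduction

The simplex method of Nelder and Mead [14] minimizes a function on $\mathbb R^n$ by moving the $n+1$ vertices of a simplex, usually one at a time. The classical convergence theorems concern one or two variables [12, 11], and already in the plane the limit can be nonstationary [13]. Galántai [8] approached the convergence of the vertices through a model in which the operations are drawn at random. He obtained almost sure convergence under a condition that he verified for $n\le6$.

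Gugat [10] treated all dimensions by means of an exact identity for the moment of inertia of the simplex. In his *exchangeable model*, the replaced vertex is uniformly distributed and independent of the type of the step. Let $p_{\rm e}$ and $p_{\rm c}$ be the probabilities of an expansion and of a contraction. For the standard coefficients and without shrinks, the vertices converge almost surely if $p_{\rm c}>4p_{\rm e}$ [10, Theorem 6.2, Corollary 6.3]. For Galántai's *insertion model*, he proved that a second-moment operator $\mathcal L_n$ has spectral radius $\rho(\mathcal L_n)<1$, and he examined its dependence on $n$ numerically [10, Theorem 6.7, Table 1]. To our knowledge, these are the strongest results for the two models. Both concern the mean square of the size of the simplex, so they give sufficient conditions and upper bounds only.

In this paper we prove matching upper and lower bounds for the almost sure rate
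$$\lambda_n=\lim_{k\to\infty}\tfrac1k\log\operatorname{diam}S^{(k)}$$
of the simplices $S^{(k)}$. Consider the exchangeable model without shrinks. Let $\alpha$ be the coefficient of a step, subject to the bounds of Section 2, and let $\varepsilon=\mathrm P(\alpha\ne1)>0$. Put
$$\Lambda(q)=\mathrm E|\alpha|^q-1,\qquad q_*=\frac{2\log n}{\log n+\log^+(n\varepsilon)}\in[1,2],\qquad \delta=\frac{\log\log n}{\log n},\tag{1}$$
where $\log^+=\max\{\log,0\}$. Our main result (Theorem 5.1) is that, for $n\ge3$,
$$\Big|\lambda_n-\frac{\Lambda(q_*)}{q_*n}\Big|\le C\,\frac{\varepsilon\delta}{n},\tag{2}$$
with $C$ independent of $n$ and of the frequencies. For the standard coefficients, the threshold is thus asymptotically $p_{\rm c}=2^{q_*}p_{\rm e}$ (Corollary 5.2):

- For fixed frequencies and large $n$, the vertices converge almost surely if $p_{\rm c}>2p_{\rm e}$, and the diameter tends to infinity almost surely if $p_{\rm c}<2p_{\rm e}$.
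- As $\varepsilon$ decreases from order $1$ to order $1/n$, the critical ratio passes through all values between $2$ and $4$. This range is of interest because reflections dominate the standard method in high dimensions [9].

The error in (2) decays slowly, and we do not compute $C$. For a given dimension, Theorem 3.1 provides an explicit criterion that strictly improves that of [10].

For the insertion model, we prove that, as $n\to\infty$,
$$n\lambda_n=-\frac13+O(\delta),\qquad n\big(1-\rho(\mathcal L_n)\big)=\frac12-\frac{3\,\Gamma(11/6)}{5\,\Gamma(4/3)\sqrt n}+O\Big(\frac{\log n}{n}\Big)$$
(Theorem 6.3). The second formula explains the values computed in [10, Table 1].

That a fractional moment can govern an almost sure growth rate is familiar from sparse random matrices and directed polymers with complex weights; see Cook and Derrida [4] and Derrida, Evans and Speer [6]. Related predictions for positive mean-field growth models appear in [3]. Crane and Volkov [5] located the consensus threshold of an affine-invariant particle system by computing its Lyapunov exponent. Their computation uses the orthogonal invariance of Gaussian matrices, which is not available here.

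The main difficulty is the lower bound, since the matrices have entries of both signs. We measure the simplex by a sum of $q$-th powers of pairwise distances. Cancellations are then controlled by the negative definiteness of $|t|^q$, due to Schoenberg [15] and known in statistics as the energy inequality [16]. The insertion model is reduced to a perturbation of the exchangeable model by the classical time reversal between the top-to-random and random-to-top card shuffles; see [1].

As in [8, 10], the random models ignore the objective function. Our results make no assertion about the stationarity of the limit.

## 2 The random models in centered coordinates

Let $n\ge2$, $N=n+1$ and $W=\{y\in\mathbb R^N:\sum_iy_i=0\}$. A simplex $S=[x_1,\dots,x_N]$ with centroid $\bar x$ has the centered matrix $D=[x_1-\bar x,\dots,x_N-\bar x]$, whose rows lie in $W$.

A step with coefficient $\alpha$ at the index $j$ replaces $x_j$ by $x_c+\alpha(x_c-x_j)$, where $x_c$ is the centroid of the other vertices. The standard coefficients are $1$ (reflection), $2$ (expansion) and $\pm\frac12$ (contractions). Let $w_j$ be the unit vector in the direction of $e_j-\frac1N(1,\dots,1)^T$. As observed in [10], the step multiplies $D$ from the right by the symmetric matrix $R_j(\alpha)=I-(1+\alpha)w_jw_j^T$. For $y\in W$,
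$$(R_j(\alpha)y)_j=-\alpha y_j,\qquad (R_j(\alpha)y)_i=y_i+\frac{1+\alpha}{n}\,y_j\quad(i\ne j).\tag{3}$$
With $\Phi(y)=\|y\|_2^2$ and $y\neq0$, this gives the identity of [10, Theorem 4.1]:
$$\Phi(R_j(\alpha)y)=\big(1+(\alpha^2-1)s_j\big)\Phi(y),\qquad s_j=\frac{Ny_j^2}{n\Phi(y)}\in[0,1],\qquad \frac1N\sum_js_j=\frac1n.\tag{4}$$

Fix $a\in(0,\frac12]$ and let
$$\mathcal A=\{\alpha\in\mathbb R:\ a\le|\alpha|\le 1/a,\ \ 1+\alpha\ge a\}.$$
The standard coefficients belong to $\mathcal A$ for $a=\frac12$. The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and to the meaning of "large $n$". The initial simplex is deterministic and nondegenerate.

**Assumption 2.1 (Exchangeable model).** Step $k$ has the coefficient $\alpha_k$ and the index $J_k$. All these variables are independent, $J_k$ is uniform on $\{1,\dots,N\}$, and $\alpha_k$ has a law $\nu$ on $\mathcal A$ with $\varepsilon=\nu(\alpha\ne1)>0$. The law $\nu$ may depend on $n$.

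We use the notation (1) for $\nu$. Since reflections do not contribute to $\Lambda$,
$$|\Lambda(q)|+\Big|\frac{d}{dq}\frac{\Lambda(q)}q\Big|\le C\varepsilon\qquad(\tfrac12\le q\le2).\tag{5}$$

**Assumption 2.2 (Insertion model).** Step $k$ is performed at the index $N$ with the coefficient $\alpha_k$, and the new vertex is inserted in position $j_k$. The pairs $(\alpha_k,j_k)$ are independent and uniform on the set of $3N$ pairs obtained from $\{1,\frac12,-\frac12\}\times\{1,\dots,N\}$ by replacing $(1,N)$ with $(2,1)$.

These are the shrink-free case of the model (R2), with general coefficients, and the model (R3) of [10]. Let $P_j=[e_1,\dots,e_{j-1},e_N,e_j,\dots,e_n]$. In both models $D_k=D_0A_0\cdots A_{k-1}$ with independent and identically distributed matrices, namely $A_k=R_{J_k}(\alpha_k)$ and $A_k=R_N(\alpha_k)P_{j_k}$, respectively. These matrices preserve $W$ and $W^\perp$, and all matrix norms refer to the restrictions to $W$. Let $M_k=A_{k-1}\cdots A_0$.

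**Lemma 2.3.** *In both models the following holds.*

*(a) The limits $\lambda_n=\lim_k\frac1k\mathrm E\log\|M_k\|$ and $\bar\lambda_n=\lim_k\frac1k\log\mathrm E\|M_k\|$ exist, and $\lambda_n\le\bar\lambda_n$. Moreover, $\frac1k\log\operatorname{diam}S^{(k)}\to\lambda_n$ almost surely, and $\frac1k\log\mathrm E\operatorname{diam}S^{(k)}\to\bar\lambda_n$.*

*(b) If $\lambda_n<0$, all vertices converge almost surely to a common limit. If $\lambda_n>0$, the diameter tends to infinity almost surely.*

*(c) Let $q\ge1$, and let $V(y)$ lie between two positive multiples of $\|y\|_2^q$ on $W$. If $\mathrm EV(A_0y)\le\theta V(y)$ on $W$, then $\bar\lambda_n\le(\theta-1)/q$.*

*Proof.* The rows of $D_0$ form a basis of $W$. Hence $\operatorname{diam}S^{(k)}$ agrees with $\|A_0\cdots A_{k-1}\|$ up to factors independent of $k$, and this product has the law of $M_k$. By the theorem of Furstenberg and Kesten [7], for independent and identically distributed bounded matrices with bounded inverses, $\frac1k\log\|A_0\cdots A_{k-1}\|$ converges almost surely to the limit of its expectations. Submultiplicativity and Jensen's inequality give the rest of (a).

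A step moves the centroid by at most $C\operatorname{diam}S^{(k)}$, which is summable if $\lambda_n<0$. This gives (b). For (c), iterate the hypothesis on a basis of $W$. It follows that $\theta^{-k}\mathrm E\|M_k\|^q$ is bounded, so $q\bar\lambda_n\le\log\theta\le\theta-1$. □

**Remark 2.4 (Shrinks).** A shrink with factor $\sigma$ multiplies $D$ by $\sigma$. Suppose that shrinks are added to the exchangeable model with probability $p_{\rm s}<1$, and let $\nu$ be the law of the coefficient of a non-shrink step. By the law of large numbers, the almost sure rate is then $p_{\rm s}\log\sigma+(1-p_{\rm s})\lambda_n$. It therefore suffices to study the shrink-free model.

## 3 Fractional-moment criteria

### 3.1 An explicit criterion in every dimension

For $1<q\le2$ let $\phi(t)=|t|^{q-1}\operatorname{sign}t$. This function is increasing and satisfies $|\phi(s)-\phi(t)|\le2^{2-q}|s-t|^{q-1}$. Integration gives the standard estimate behind inequalities of von Bahr–Esseen type [2]:
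$$0\le|u+v|^q-|u|^q-q\phi(u)v\le2^{2-q}|v|^q.\tag{6}$$

**Theorem 3.1.** *Under Assumption 2.1, for all $n\ge2$ and $1<q\le2$,*
$$\lambda_n\le\frac1q\int\log\theta_{n,q}(\alpha)\,\nu(d\alpha),$$
*where*
$$\theta_{n,q}(\alpha)=1+\frac1N\Big(|\alpha|^q-1-\frac{q(1+\alpha)}n+\frac{2^{2-q}(1+\alpha)^q}{n^{q-1}}\Big).$$

*Proof.* For $y\in W$ we have $\sum_j\sum_{i\ne j}\phi(y_i)y_j=-\|y\|_q^q$. Hence (3) and (6) give
$$\frac1N\sum_j\|R_j(\alpha)y\|_q^q\le\theta_{n,q}(\alpha)\|y\|_q^q .$$
Let $V_k$ be the sum of $\|M_kv\|_q^q$ over the vectors $v$ of a basis of $W$. Jensen's inequality with respect to $J_k$ yields $\mathrm E\log V_{k+1}\le\mathrm E\log V_k+\int\log\theta_{n,q}\,d\nu$. The claim follows from Lemma 2.3(a). □

Since $\theta_{n,2}(\alpha)=1+(\alpha^2-1)/n$, the case $q=2$ implies the convergence criterion of [10, Theorem 6.2], by Remark 2.4 and Jensen's inequality. For the standard coefficients it gives almost sure convergence whenever
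$$p_{\rm c}>t_n\,p_{\rm e},\qquad t_n=\frac{\log(1+\frac3n)}{-\log(1-\frac3{4n})}<4 .$$
For example, $t_2\approx1.95$ and $t_{10}\approx3.37$.

### 3.2 A bound that is uniform in the frequencies

For $q<2$, reflections contribute an error to $\theta_{n,q}$ that is too large when $\varepsilon$ is small. We remove it by smoothing $|t|^q$. Define
$$h=\frac1{n\sqrt\varepsilon},\qquad b=b(y)=h^2\Phi(y),\qquad \eta=nh^q.\tag{7}$$
If $n\varepsilon\ge1$, then $h\le n^{-1/2}$ and $nh^{q_*}=1$.

The motivation for (7) is as follows. In $n/\varepsilon$ steps each vertex undergoes about one step that is not a reflection, and in this time the centroid diffuses over a distance of order $\sqrt b$. The exponent $q_*$ is the one for which $n$ entries of this size have the $\ell^q$ norm $\|y\|_2$.

**Proposition 3.2 (Upper bound).** *Under Assumption 2.1 and for large $n$,*
$$\bar\lambda_n\le\frac{\Lambda(q_*)}{q_*n}+C\frac{\varepsilon\delta}n .$$

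*Proof.* By (4) and Lemma 2.3(c), $\bar\lambda_n\le\Lambda(2)/(2n)$. In view of (5), this suffices if $q_*+2\delta\ge2$.

Otherwise let $q=q_*+2\delta$. Then $n\varepsilon>1$ and $\eta=h^{2\delta}\le n^{-\delta}=1/\log n$. Let
$$\psi(t,b)=(t^2+b)^{q/2},\qquad V(y)=\sum_i\psi(y_i,b(y)).$$
We estimate three contributions to $\mathrm EV(R_J(\alpha)y)-V(y)$ for $y\ne0$.

*The change of $b$.* By (4), $b$ increases by at most $Cs_Jb\,\mathbf 1_{\alpha\ne1}$. Since $0\le\partial_b\psi\le b^{q/2-1}$, the expected contribution of all $N$ terms is at most $C\varepsilon b^{q/2}$. From now on $b$ is kept fixed.

*The entry $J$.* We have $\psi(-\alpha t,b)\le|\alpha|^q\psi(t,b)+b^{q/2}\mathbf 1_{\alpha\ne1}$. The expected contribution is at most $\Lambda(q)V/N+\varepsilon b^{q/2}$.

*The other entries.* We use Taylor's formula with $\partial_t^2\psi\le2b^{q/2-1}$. The expected linear term is a positive multiple of
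$$\sum_j\sum_{i\ne j}\partial_t\psi(y_i,b)\,y_j=-\sum_iy_i\,\partial_t\psi(y_i,b)\le0 .$$
The expected remainder is at most $Cb^{q/2-1}\Phi/n^2=C\varepsilon b^{q/2}$.

Finally, $b^{q/2}=h^q\|y\|_2^q\le h^q\|y\|_q^q\le\eta V/n$. Hence
$$\mathrm EV(A_0y)\le\big(1+\Lambda(q)/N+C\varepsilon\eta/n\big)V(y),$$
and the claim follows from Lemma 2.3(c) and (5). □

## 4 Lower bounds

We follow a single vector $y^{(k+1)}=R_{J_k}(\alpha_k)y^{(k)}$ with $y^{(0)}\in W\setminus\{0\}$. The symbols $\mathrm E_k$ and $\mathrm P_k$ denote conditioning on the first $k$ steps. In one-step estimates we omit $k$ and mark the next value by a prime.

### 4.1 Almost all steps are reflections

If $\varepsilon$ is at most a small multiple of $1/n$, the reflections have time to spread $\Phi$ over all entries, and the second moment gives the correct rate.

**Proposition 4.1.** *There is $c_*\in(0,1]$, depending only on $a$, such that under Assumption 2.1 with $\varepsilon\le c_*/n$,*
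$$\lambda_n\ge\frac{\Lambda(2)}{2n}-C\frac{\varepsilon}{n^2}.$$

*Proof.* Let $Q=\|y\|_4^4$ and $U=Q/\Phi^2\in[1/N,1]$. With $t=(1+\alpha)/n$, expanding (3) gives
$$\sum_j\|R_j(\alpha)y\|_4^4=(\alpha^4+n-4t-6t^2-4t^3+nt^4)\,Q+6t^2\Phi^2 .$$
For $\alpha=1$, the value of $\Phi$ is unchanged, so the average of $U'$ over $j$ is at most $(1-\frac8{nN})U+24n^{-3}$.

For general $\alpha$, the average of $Q'$ is at most $(1+C/n)Q$, since $\Phi^2\le NQ$. Also $Q'\le CQ$ and $(\Phi/\Phi')^2\le1+Cs_j$. Hence the average of $U'$ is at most $(1+C_1/n)U$ for some $C_1\ge1$.

With $c_*=1/C_1$ and $\varepsilon\le c_*/n$, we obtain $\mathrm E_kU'\le(1-n^{-2})U+24n^{-3}$. Therefore $\limsup_k\mathrm EU_k\le24/n$. By (4) and Taylor's formula,
$$\mathrm E_k\log(\Phi'/\Phi)\ge\Lambda(2)/n-C\varepsilon U/n .$$
Summation over $k$ proves the claim. □

### 4.2 Pairwise distances

In the rest of Section 4, $n$ is large and $\varepsilon\ge c_*/n$. We fix
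$$q=q_*-4\delta\in[\tfrac34,2).$$
Then the quantity $\eta$ in (7) satisfies
$$\eta\ge n^{2\delta}=\log^2n,\qquad \eta\ge n^{1-q}.\tag{8}$$
Indeed, $\eta=h^{-4\delta}$ with $h\le n^{-1/2}$ if $n\varepsilon\ge1$, while $q_*=2$ and $h>n^{-1/2}$ otherwise. The second inequality follows from $h\ge1/n$.

For $y\in W\setminus\{0\}$ define
$$G=\sum_{i<l}|y_i-y_l|^q,\qquad g_j=\sum_l|y_j-y_l|^q,\qquad B=\sum_j|y_j|^q,$$
$$\zeta=\frac{n^2b^{q/2}}{G}=\frac{n\eta\,\Phi^{q/2}}G .$$
Thus $\zeta$ compares the length $\sqrt b$ with the pairwise distances. We have $\sum_jg_j=2G$. From $y_j=\frac1N\sum_l(y_j-y_l)$ we obtain, by subadditivity for $q\le1$ and by convexity for $q\ge1$,
$$B\le2N^{-\min\{q,1\}}G.\tag{9}$$

**Lemma 4.2 (One step).** *Let $\alpha\in\mathcal A$ and $X_j=G(R_j(\alpha)y)/G(y)-1$.*

*(a) $1+X_j\ge c$ and $X_j\ge-g_j/G$.*

*(b) $\sum_jX_j\ge|\alpha|^q-1-C\delta$.*

*(c) $\sum_jX_j^2\le C\delta^2(1+\zeta^2)$.*

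*(d) Let $L>0$ be a constant depending only on $a$. If $\alpha=1$, then $\sum_j(X_j-LX_j^2)\ge-C\varepsilon\delta$.*

*Proof.* Let $\tilde\alpha=\alpha+(1+\alpha)/n$ and $z_j=-\tilde\alpha y_j$. Up to a translation, which does not affect $G$, the step replaces $y_j$ by $z_j$ and keeps the other entries. Hence
$$GX_j=\sum_{l\ne j}|z_j-y_l|^q-g_j.\tag{10}$$

(a) The second inequality is immediate from (10). Let $m=-y_j/n$ be the mean of the entries other than $y_j$. Since $z_j-m=-\alpha(y_j-m)$, we have for $l\ne j$
$$|y_j-y_l|\le a^{-1}|z_j-y_l|+(1+a^{-1})|y_l-m|,\qquad |y_l-m|^q\le\sum_{i\ne j}|y_l-y_i|^q .$$
Summation over $l$ gives
$$g_j\le C\sum_{l\ne j}|z_j-y_l|^q+C(G-g_j)=C(1+X_j)G.$$
As also $G-g_j\le(1+X_j)G$, the first inequality follows.

(b) For $0<q<2$ there is $c_q>0$ such that the measure $\pi(du)=c_qu^{-1-q}du$ on $(0,\infty)$ satisfies
$$|t|^q=\int(1-\cos tu)\,\pi(du).\tag{11}$$
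This gives the energy inequality [15, 16]
$$\sum_{j,l}\big(2|z_j-y_l|^q-|z_j-z_l|^q-|y_j-y_l|^q\big)=\int\Big|\sum_j(e^{\mathrm iuz_j}-e^{\mathrm iuy_j})\Big|^2\pi(du)\ge0 .$$
Thus $\sum_{j,l}|z_j-y_l|^q\ge(|\tilde\alpha|^q+1)G$. By (10),
$$\sum_jX_j\ge|\tilde\alpha|^q-1-(1+\tilde\alpha)^qB/G.$$
Now use (9) and $|\tilde\alpha-\alpha|\le C/n$.

(c) Distinguishing the cases $|v|\le2|u|$ and $|v|>2|u|$, we find
$$\big||u+v|^q-|v|^q\big|\le C\big(|u|^q+|uv|^{q/2}\big).$$
We apply this with $v=-y_l$ and $u\in\{y_j,z_j\}$. By (10) and the Cauchy–Schwarz inequality,
$$G|X_j|\le C\big(n|y_j|^q+|y_j|^{q/2}\sqrt{NB}\big).$$
By (8), $\sum_j|y_j|^{2q}\le\max\{1,N^{1-q}\}\Phi^q\le2\eta\Phi^q$. Hence, by (9),
$$\sum_jX_j^2\le C\,\frac{n^2\eta\Phi^q+NB^2}{G^2}\le C\Big(\frac{\zeta^2}\eta+n^{-1/2}\Big).$$
Since $1/\eta\le\delta^2$ by (8), this proves (c).

(d) Here $\tilde\alpha=1+2/n$. We write $GX_j=F_j+r_j$, where
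$$F_j=\sum_l\big(|y_j+y_l|^q-|y_j-y_l|^q\big),$$
$$r_j=\sum_{l\ne j}\big(|\tilde\alpha y_j+y_l|^q-|y_j+y_l|^q\big)-|2y_j|^q .$$
With $f(u)=\sum_l\sin(uy_l)$, formula (11) gives
$$F_j=2\int\sin(uy_j)f(u)\,\pi(du),\qquad \mathcal E:=\sum_jF_j=2\int f^2\,d\pi\ge0 .$$
Since $2\int\sin^2(uy_j)\,\pi(du)=|2y_j|^q$, the Cauchy–Schwarz inequality yields $\sum_jF_j^2\le4B\mathcal E$. Consequently,
$$\sum_j(X_j-LX_j^2)\ge\Big(1-\frac{8LB}G\Big)\frac{\mathcal E}G+\frac1G\sum_jr_j-\frac{2L}{G^2}\Big(\sum_j|r_j|\Big)^2.\tag{12}$$
By (9), the factor of $\mathcal E/G$ is at least $\frac12$ for large $n$.

*Case $q\le1$.* Subadditivity gives $|r_j|\le Cn^{1-q}|y_j|^q$. By (9), $\sum_j|r_j|\le Cn^{1-2q}G\le Cn^{-1/2}G$. In this case $q_*\le1+4\delta$, so that $\varepsilon=n^{-2+2/q_*}\ge(\log n)^{-8}$. Thus $n^{-1/2}\le C\varepsilon\delta$, and (12) proves (d).

*Case $q>1$.* The mean value theorem gives $|r_j|\le\frac Cn\sum_l(|y_j|^q+|y_l|^q)$. Hence $\sum_j|r_j|\le CB\le CG/n$, and the last term of (12) is $O(n^{-2})$. By convexity and symmetrization in $j$ and $l$,
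$$\sum_jr_j+2^qB\ge\frac{2q}n\sum_{j\ne l}y_j\phi(y_j+y_l)=\frac qn\sum_{j\ne l}|y_j+y_l|^q=\frac qn\big(2G+\mathcal E-2^qB\big).$$
For $1\le q\le2$, Clarkson's inequality states that $|u+v|^q+|u-v|^q\ge2^{q-1}(|u|^q+|v|^q)$. Summed over all pairs $(y_j,y_l)$, it gives $2^qNB\le4G+\mathcal E$. Therefore
$$\sum_jr_j\ge-\frac{2(2-q)}n\,G-\frac C{n^2}\,G-\frac Cn\,\mathcal E .$$
The last term is absorbed by the first term of (12). By (1),
$$2-q\le4\delta+\frac{2\log^+(n\varepsilon)}{\log n}\le4\delta+2n\varepsilon\delta.$$
Since $1/n\le\varepsilon/c_*$, both $(2-q)/n$ and $n^{-2}$ are $O(\varepsilon\delta)$. This proves (d). □

### 4.3 Blocks of steps

Lemma 4.2 gives the correct growth of $\log G$ as long as $\zeta$ is bounded. We now show that a large value of $\zeta$ forces a large gain within $n/\varepsilon$ steps. With the insertion model in mind, we allow a small perturbation of the law of a step.

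**Assumption 4.3 (Perturbed model).** Let $\nu$ and $\varepsilon$ be as in Assumption 2.1. Given the first $k$ steps, $(\alpha_k,J_k)$ takes values in $\mathcal A\times\{1,\dots,N\}$. The conditional probability of each event differs by at most $\varepsilon/(2N)$ from its probability under the product of $\nu$ and the uniform law.

Let $\mathrm E^\circ$ denote the expectation under this product law. For every bounded function $Z$ of $(\alpha,J)$,
$$\frac1{2N}\le\mathrm P_k(J=j)\le\frac3{2N},\qquad \mathrm P_k(J=j,\ \alpha\ne1)\le\frac{3\varepsilon}{2N},\qquad|\mathrm E_kZ-\mathrm E^\circ Z|\le\frac\varepsilon N\sup|Z|.\tag{13}$$
Put $\tau=\varepsilon/n$ and $K=\lceil1/\tau\rceil$. Then $K\ge n$, $1\le K\tau\le2$ and $n^{-2}\le C\tau$. By (4) and (13), $\mathrm E_k\Phi'\ge(1-C\tau)\Phi$ and $\mathrm E_k\Phi'^4\le(1+C\tau)\Phi^4$. Hence
$$\mathrm E\Phi_k\ge c\,\Phi_0,\qquad \mathrm E\Phi_k^4\le C\Phi_0^4\qquad(k\le K).\tag{14}$$

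**Lemma 4.4 (Spreading).** *Under Assumption 4.3, there is $c_0>0$, depending only on $a$, such that $\mathrm P(G_K\ge c_0\zeta_0G_0)\ge c_0$ for every $y^{(0)}$.*

*Proof.* *One entry.* Fix $i$, and let $H=H_i=y_i^2+b$ and $\xi=\frac{1+\alpha}ny_J\mathbf 1_{J\ne i}$. By (3) and (4),
$$y_i'^2=y_i^2+2y_i\xi+\xi^2+(\alpha^2-1)y_i^2\mathbf 1_{J=i},\qquad b'=b+(\alpha^2-1)s_Jb .$$
We have $\Phi/n^3=\tau b$ and $|\mathrm E^\circ\xi|\le C|y_i|/n^2$. Together with (13), this gives
$$|\xi|\le C\sqrt b,\qquad|\mathrm E_k\xi|\le C\tau\sqrt H,\qquad c\tau b-C\tau y_i^2\le\mathrm E_k\xi^2\le C\tau b .$$
Using Young's inequality for the term $|y_i|\sqrt b$, we obtain
$$\mathrm E_ky_i'^2\ge(1-C\tau)y_i^2+c\tau b .$$
The same estimates give $\mathrm E_k(H'-H)\le C\tau H$ and $\mathrm E_k(H'-H)^2\le C\tau H^2$, so that $\mathrm E_kH'^2\le(1+C\tau)H^2$. Iterating these inequalities and using (14), we find
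$$\mathrm E\,(y_i^{(k)})^2\ge cH_i^{(0)},\qquad \mathrm E\,(y_i^{(k)})^4\le C\,(H_i^{(0)})^2\qquad(K/2\le k\le K).\tag{15}$$

*Two entries.* Let $i\ne l$ and $Y=y_i-y_l$. If $J\notin\{i,l\}$, then $Y'=Y$. Otherwise $|Y'-Y|\ge a|y_J|$, and hence $Y'^2\ge\frac12a^2y_J^2-Y^2$. By (13),
$$\mathrm E_kY'^2\ge\Big(1-\frac6N\Big)Y^2+\frac{a^2}{4N}(y_i^2+y_l^2).$$
We iterate this over the last $\lfloor n/2\rfloor$ steps before time $K$. By (15),
$$\mathrm EY_K^2\ge c\,(H_i^{(0)}+H_l^{(0)}),\qquad\mathrm EY_K^4\le C\,(H_i^{(0)}+H_l^{(0)})^2.$$
The Paley–Zygmund inequality $\mathrm P(Z\ge\frac12\mathrm EZ)\ge(\mathrm EZ)^2/(4\mathrm EZ^2)$, applied to $Z=Y_K^2$, gives a constant $c_1>0$ with $\mathrm P(Y_K^2\ge c_1b_0)\ge c_1$.

*All pairs.* The fraction of pairs $\{i,l\}$ with $Y_K^2\ge c_1b_0$ lies in $[0,1]$ and has expectation at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$. On this event, $G_K\ge cn^2b_0^{q/2}=c\zeta_0G_0$. □

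**Proposition 4.5 (Lower bound).** *Under Assumption 4.3, for large $n$ and $\varepsilon\ge c_*/n$,*
$$\limsup_{k\to\infty}\frac1k\,\mathrm E\log\|y^{(k)}\|_2\ge\frac{\Lambda(q_*)}{q_*n}-C\frac{\varepsilon\delta}n .$$

*Proof.* Let $X=G'/G-1$. By Lemma 4.2(a) and Taylor's formula, there is a constant $L$ with
$$\log(1+X)\ge X-LX^2,\qquad(1+X)^{-4}\le1-4(X-LX^2).$$
By Lemma 4.2(a) and (c), $|\log(1+X)|\le C|X|\le C\delta(1+\zeta)$. We use Lemma 4.2(d) for reflections, parts (b) and (c) for the other steps, and then (13). This gives
$$\mathrm E_k\log\frac{G'}G\ge\frac1N\Big(\Lambda(q)-C\varepsilon\delta(1+\zeta^2)\Big).\tag{16}$$

Next we bound a negative moment. For $\alpha=1$, the average of $(1+X_j)^{-4}$ over $j$ is at most $1+C\tau$ by Lemma 4.2(d). For every $\alpha$, part (a) gives $(1+X_j)^{-4}\le1+Cg_j/G$. This expression is bounded and has average at most $1+C/N$. Hence (13) yields $\mathrm E_k(G/G')^4\le1+C\tau$, and so
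$$\mathrm E(G_0/G_k)^4\le C\qquad(k\le K).\tag{17}$$

Since $\zeta_k/\zeta_0=(\Phi_k/\Phi_0)^{q/2}\,G_0/G_k$, the Cauchy–Schwarz inequality with (14) and (17) gives $\mathrm E\zeta_k^2\le C\zeta_0^2$ for $k\le K$. Summing (16), we obtain
$$\mathrm E\log\frac{G_K}{G_0}\ge\frac KN\Big(\Lambda(q)-C\varepsilon\delta(1+\zeta_0^2)\Big).\tag{18}$$
On the other hand, (17) implies $\mathrm E\log^+(G_0/G_K)\le C$. For $c_0\zeta_0\ge1$, Lemma 4.4 therefore gives
$$\mathrm E\log\frac{G_K}{G_0}\ge c_0\log(c_0\zeta_0)-C.\tag{19}$$

By (5), $K|\Lambda(q)|/N\le C$. Hence there is a constant $\zeta_*$, depending only on $a$, such that the right-hand side of (19) exceeds $K\Lambda(q)/N$ for $\zeta_0\ge\zeta_*$. For $\zeta_0<\zeta_*$ we use (18). In both cases,
$$\mathrm E\log\frac{G_K}{G_0}\ge\frac KN\big(\Lambda(q)-C\varepsilon\delta\big).$$
This bound does not depend on $y^{(0)}$, so it applies conditionally to each successive block of $K$ steps. Since $G\le CN^2\|y\|_2^q$, the limit superior is at least $(\Lambda(q)-C\varepsilon\delta)/(qN)$. The claim follows from (5). □

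## 5 The threshold in the exchangeable model

We can now prove the main result.

**Theorem 5.1.** *There is a constant $C$, depending only on $a$, such that under Assumption 2.1, for every $n\ge3$,*
$$\frac{\Lambda(q_*)}{q_*n}-C\frac{\varepsilon\delta}n\ \le\ \lambda_n\ \le\ \bar\lambda_n\ \le\ \frac{\Lambda(q_*)}{q_*n}+C\frac{\varepsilon\delta}n ,$$
*where $\Lambda$, $q_*$ and $\delta$ are given by (1).*

*Proof.* For large $n$, the upper bound is Proposition 3.2. The lower bound is Proposition 4.1 if $\varepsilon\le c_*/n$, in which case $q_*=2$, and Proposition 4.5 otherwise.

Reflections are isometries, and the singular values of the other steps lie in $[a,1/a]$. Hence $\varepsilon\log a\le\lambda_n\le\bar\lambda_n\le\varepsilon/a$. Together with (5), this covers the finitely many remaining $n\ge3$ after enlarging $C$. □

For the standard coefficients, the result takes the following form.

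**Corollary 5.2 (Sharp threshold).** *Consider the exchangeable model with the standard coefficients, so that $\varepsilon=p_{\rm c}+p_{\rm e}$. There is an absolute constant $C$ such that for all $n\ge3$:*

*(a) If $p_{\rm c}-2^{q_*}p_{\rm e}>C\varepsilon\delta$, all vertices converge almost surely to a common limit.*

*(b) If $p_{\rm c}-2^{q_*}p_{\rm e}<-C\varepsilon\delta$, the diameter tends to infinity almost surely.*

*In particular, let the ratio $p_{\rm c}/p_{\rm e}$ be fixed and $\varepsilon=n^{-t+o(1)}$ with $t\ge0$. For all sufficiently large $n$, case (a) applies if the ratio is larger than $2^{2/(2-\min\{t,1\})}$, and case (b) applies if it is smaller.*

*Proof.* We have $\Lambda(q)=-(1-2^{-q})(p_{\rm c}-2^qp_{\rm e})$. Apply Theorem 5.1 and Lemma 2.3(b). In the last assertion, $q_*\to2/(2-\min\{t,1\})$. □

**Remark 5.3 (Relation to [10]).** For a fixed law $\nu$ we have $q_*\to1$, and hence $n\lambda_n\to\mathrm E|\alpha|-1$. If $2p_{\rm e}<p_{\rm c}<4p_{\rm e}$, the expected moment of inertia grows exponentially by (4). Nevertheless, for large $n$, the diameter decays exponentially, both almost surely and in expectation. The case $t\ge1$ shows that $4$ is the smallest constant that is valid for all dimensions and all frequencies simultaneously.

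Since Theorem 5.1 is uniform in $\nu$, it also covers coefficients that depend on the dimension.

**Corollary 5.4 (Coefficients of Gao and Han).** *Let the reflection, expansion, contraction and shrink coefficients be $1$, $1+\frac2n$, $\pm(\frac34-\frac1{2n})$ and $1-\frac1n$, as in [9]. Let the probabilities of the step types be fixed, with $p_{\rm c}+p_{\rm e}>0$. In the exchangeable model with shrinks, the almost sure rate of the diameter is $-(p_{\rm s}+\frac14p_{\rm c}+o(1))/n$ as $n\to\infty$.*

*Proof.* Take $a=\frac14$. Then $q_*\to1$ and $(1-p_{\rm s})\Lambda(q_*)\to-p_{\rm c}/4$. Apply Theorem 5.1 and Remark 2.4. □

## 6 The insertion model

### 6.1 Time reversal

The matrix $R_N(\alpha)P_j$ moves the entry $y_j$ of a column vector to the last position and then performs a step there. In the reversed product $M_k$, the insertion position therefore selects the entry to be replaced.

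**Proposition 6.1.** *Under Assumption 2.2, there are permutation matrices $Q_k$ and indices $J_k$ such that*
$$M_k=Q_k\,R_{J_{k-1}}(\alpha_{k-1})\cdots R_{J_0}(\alpha_0).$$
*The pairs $(\alpha_k,J_k)$ satisfy Assumption 4.3 with $\nu$ uniform on $\{1,\frac12,-\frac12\}$.*

*Proof.* Let $Q_0=I$ and $Q_{k+1}=P_{j_k}Q_k$, and define $J_k$ by $Q_ke_{J_k}=e_{j_k}$. Then $Q_{k+1}e_{J_k}=e_N$, so that
$$A_kQ_k=R_N(\alpha_k)Q_{k+1}=Q_{k+1}R_{J_k}(\alpha_k).$$
The formula follows by induction.

Given the first $k$ steps, $J_k$ is the image of $j_k$ under a fixed permutation. Hence the conditional law of $(\alpha_k,J_k)$ arises from the uniform law on $\{1,\pm\frac12\}\times\{1,\dots,N\}$ by moving one atom. Its mass is $1/(3N)=\varepsilon/(2N)$, since $\varepsilon=\frac23$. □

### 6.2 Weighted moments

For the upper bound, we compensate for the two exceptional positions by weights.

**Lemma 6.2.** *Let Assumption 2.2 hold, let $n$ be large, $1<q\le2$ and $m=(1+2^{1-q})/3$. There are weights $\omega_i\in[1,4]$ and a number $\mu=m+O(n^{-1/2})$ such that $V(y)=\sum_i\omega_i|y_i|^q$ satisfies*
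$$\mathrm EV(A_0y)=\Big(1-\frac{1-\mu+O(n^{1/q-1})}N\Big)V(y)\qquad(y\in W),$$
*uniformly in $q$ and $y$. For $q=2$, the term $O(n^{1/q-1})$ can be replaced by $O(\log n/n)$, and*
$$\mu=\frac12+\frac\kappa{\sqrt n}+O\Big(\frac{\log n}n\Big),\qquad\kappa=\frac{3\,\Gamma(11/6)}{5\,\Gamma(4/3)}\approx0.632 .$$

*Proof.* *The weights.* Note that $\frac12\le m<\frac23$. For $\mu\in[m,1]$ let $\omega_i=1+u_i$, where
$$u_1=\frac{2^q\mu/m-1}{1+3\mu},\qquad (i-\tfrac23)(u_{i-1}-u_i)=\mu u_i\quad(2\le i\le N).$$
Then $0<u_i\le u_1<3$ and
$$u_i=u_1\,\frac{\Gamma(\frac43+\mu)\,\Gamma(i+\frac13)}{\Gamma(\frac43)\,\Gamma(i+\frac13+\mu)}.\tag{20}$$
Since $\mu\ge\frac12$, we have $u_i\le Ci^{-1/2}$ and $0\le u_{i-1}-u_i\le Ci^{-3/2}$.

The difference $m\omega_N-\mu$ is positive at $\mu=m$ and, for large $n$, negative at $\mu=1$. We choose $\mu$ such that $m\omega_N=\mu$. Then $\mu-m=mu_N=O(n^{-1/2})$. For $q=2$ it follows that $u_1=\frac65+O(n^{-1/2})$ and $N^{-\mu}=n^{-1/2}(1+O(n^{-1/2}\log n))$. Inserting this into (20) gives the expansion of $\mu$.

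*The main term.* For the pair $(\alpha,j)$, the entries $y_i$ with $i<j$ keep their positions, and those with $i>j$ move to position $i-1$. Each of them is increased by $(1+\alpha)y_j/n$. The new last entry is $-\alpha y_j$. By (6),
$$\mathrm EV(A_0y)-V(y)=\frac1N\sum_id_i|y_i|^q+\frac qn\,\mathrm E\big[(1+\alpha)y_j\ell_j\big]+O(n^{-q})\|y\|_q^q,\tag{21}$$
where $\ell_j=\sum_{i<j}\omega_i\phi(y_i)+\sum_{i>j}\omega_{i-1}\phi(y_i)$ and
$$\begin{aligned}
d_1&=-\tfrac43\omega_1+(m+\tfrac13 2^q)\,\omega_N,\\
d_i&=(i-\tfrac23)(u_{i-1}-u_i)-\omega_i+m\,\omega_N\qquad(2\le i\le n),\\
d_N&=(N-\tfrac23)(u_{N-1}-u_N)-\tfrac23\omega_N+(m-\tfrac13)\,\omega_N .
\end{aligned}$$
Here we have used $N\,\mathrm P(j<i)=i-\frac23$ for $i\ge2$. By the choice of the $u_i$ and of $\mu$, we have $d_i=-(1-\mu)\omega_i$ for every $i$.

*The linear term.* We have
$$\mathrm E\big[(1+\alpha)y_j\ell_j\big]=\frac1{3N}\Big(4\sum_jy_j\ell_j+3y_1\ell_1-2y_N\ell_N\Big).$$
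By homogeneity we may assume $\|y\|_q=1$. Since $y\in W$,
$$\sum_jy_j\ell_j=\sum_{i\ge2}\phi(y_i)(u_{i-1}-u_i)\sum_{j<i}y_j-V(y).$$
As $|\phi(y_i)|\le1$ and $|\sum_{j<i}y_j|\le i^{1/2}$, this is $O(\log n)$. Hölder's inequality gives $|y_j\ell_j|\le4N^{1/q}$. For $q=2$ we have instead
$$\ell_j=-y_j+\sum_{i<j}u_iy_i+\sum_{i>j}u_{i-1}y_i=O(\sqrt{\log n}).$$
The linear term in (21) is thus $O(n^{1/q-2})$ in general and $O(n^{-2}\log n)$ for $q=2$. Since $n^{-q}\le n^{1/q-2}$, the lemma follows. □

### 6.3 The almost sure rate and the spectral radius

The second-moment operator of [10] is $\mathcal L_n(Q)=\mathrm E[A_0^TQA_0]$, acting on the symmetric operators on $W$.

**Theorem 6.3.** *Under Assumption 2.2, as $n\to\infty$,*
$$n\lambda_n=-\frac13+O\Big(\frac{\log\log n}{\log n}\Big),\qquad n\big(1-\rho(\mathcal L_n)\big)=\frac12-\frac\kappa{\sqrt n}+O\Big(\frac{\log n}n\Big),$$
*with $\kappa$ as in Lemma 6.2. The first formula also holds for $\bar\lambda_n$.*

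*Proof.* For the law $\nu$ of Proposition 6.1, we have $\Lambda(1)=-\frac13$ and $q_*=1+O(1/\log n)$. Propositions 6.1 and 4.5 give $n\lambda_n\ge-\frac13-C\delta$.

For the upper bound, apply Lemma 6.2 with $q=1+\delta$. Then $\mu=\frac23+O(\delta)$ and
$$n^{1/q-1}=(\log n)^{-1/(1+\delta)}=O(1/\log n).$$
Lemma 2.3(c) gives $n\bar\lambda_n\le-\frac13+C\delta$.

The operator $\mathcal L_n$ preserves the semidefinite order. Hence the norm of $\mathcal L_n^k$ agrees with $\operatorname{tr}\mathcal L_n^k(I)=\mathrm E\|M_k\|_F^2$ up to factors independent of $k$. By Gelfand's formula,
$$\rho(\mathcal L_n)=\lim_{k\to\infty}\big(\mathrm E\|M_k\|_F^2\big)^{1/k}.$$
Iterating the two-sided estimate of Lemma 6.2 with $q=2$ on a basis of $W$, we obtain $N(1-\rho(\mathcal L_n))=1-\mu+O(\log n/n)$. The expansion of $\mu$ completes the proof. □

**Remark 6.4.** For large $n$, the moment of inertia thus decays almost surely at the rate $2/(3n)$ per step, to leading order, while its expectation decays at the smaller rate $1/(2n)$. For $n=500$, the two terms $\frac12-\kappa/\sqrt n$ give $0.472$. The value computed in [10, Table 1] is $0.475$.

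## 7 Conclusions

In the exchangeable model, the almost sure rate of the diameter is determined, up to the error in (2), by one moment of the step coefficient. The order of this moment increases from $1$ to $2$ as reflections become dominant. For the standard coefficients and without shrinks, the asymptotic critical ratio of contractions to expansions increases accordingly from $2$ to $4$. After time reversal, the insertion model is a small perturbation of an exchangeable model, and we have determined both its almost sure rate and its mean-square rate for large $n$.

We leave the following problems open:

1. the true order of the error in (2), and the sign of $\lambda_n$ for fixed frequencies with $p_{\rm c}=2p_{\rm e}$ and large $n$; this critical case contains the uniform distribution on the four standard non-shrink operations;

2. the threshold for insertion models in which a fixed positive fraction of the steps are expansions inserted in the first position; such models do not satisfy Assumption 4.3;

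3. whether the pairwise sums of Section 4 give information on the deterministic method, in which the objective function selects the steps.
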